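# Common Neighbors Without Counting: When Relational Queries Recover the Clusters of a Stochastic Blockmodel

Claude

*Autonomous unpublished manuscript*

## Abstract

A database computes the common neighbors score by joining the edge table with itself and then counting. We ask whether the counting is necessary. Consider a stochastic blockmodel whose link probabilities $\alpha>\gamma$ have order $n^{-\theta}$, with $0<\theta<1$. We show that a fixed relational query without aggregation can recover a node's cluster if and only if $\theta$ is rational and $(\alpha-\gamma)/\alpha\ge 1/\mathrm{polylog}(n)$. The same condition governs consistent link prediction and full clustering. More edges can hurt: such a query exists at density $n^{-1/2}$, but none exists at density $n^{-1/2}\log n$, where counting common neighbors succeeds. Our main tool shows that, at every rational exponent, a query can use the graph's own randomness to number all the nodes and do arithmetic on the numbers.

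## 1 Introduction

Large networks are often stored as a table of edges, so a link predictor is easiest to deploy when it is a database query. Common neighbors is the standard example. Sarkar, Chakrabarti and Bickel [16] motivate it as a JOIN, and prove that it recovers the cluster of a query node in a sufficiently dense stochastic blockmodel. For sparser graphs they collect the nodes having at least one common neighbor with the query node, and then "clean" this set by counting edges into it.

Both procedures use a second operation, COUNT. This seems unavoidable, since links within and across clusters differ only in how frequent they are. Yet the first half of the sparse procedure does no counting, and it already favors the right cluster. Could further joins, projections, unions and differences finish the job?

We answer this question for every power-law density $n^{-\theta}$ with $0<\theta<1$. Specifically:

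(a) For rational $\theta$, one query without counting recovers all clusters exactly. It does not need to know the link probabilities or the number of clusters.

(b) This follows from a general theorem. In any graph with independent edge probabilities of order $n^{-\theta}$, $\theta$ rational, fixed formulas give the nodes distinct numerical names and define arithmetic on them.

(c) For irrational $\theta$, every query without counting has precision bounded away from one. The same holds slightly above each rational density, including the lower ends of both regimes of [16].

(d) Queries without counting need a relative separation of $1/\mathrm{polylog}(n)$, and the query in (a) attains this. Counting common neighbors tolerates a polynomially small separation when $\theta<1/2$.

## 2 Related Work

Earlier work comes from network analysis, logic and circuit complexity.

**Counting methods:** Common neighbors is analyzed in [16] and underlies the parallel algorithms of [13]. Longer path counts reach the weak recovery threshold [15], and the exact recovery threshold is found in [1]. These algorithms all use counts or other numerical computation. We know of no earlier result on recovering clusters without them.

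**Zero-one laws:** Shelah and Spencer [19] proved that first-order sentences obey a zero-one law on $G(n,n^{-\theta})$ for irrational $\theta$. Łuczak and Spencer [14] treated densities near rational exponents, and [3] extends the irrational case to concentration of real-valued terms. Theorem 4.3 adapts the closure method of [19, 20] to unequal edge probabilities.

**Arithmetic in random graphs:** The idea of encoding arithmetic on a very small vertex set at a rational exponent is from [19]. The closest work to ours is by Kim, Pikhurko, Spencer and Verbitsky [11]. They use such encodings to describe $G(n,n^{-1/4})$ up to isomorphism by a graph-dependent sentence of depth $O(\log^* n)$. Theorem 4.1 builds on this idea. It covers every rational exponent and unequal edge probabilities, and it gives fixed formulas for arithmetic on a range of polynomial size. Algorithm 1 follows the pattern of the caterpillars used for densest subgraphs in [4].

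**Constant-depth computation:** Once arithmetic is available, approximate counting is first-order expressible [2, 7]. The polylogarithmic limit on its accuracy is known as the coin problem [18]. Theorem 4.4 transfers that limit to blockmodels using [5].

## 3 Proposed Work

A *count-free query* is a first-order formula $\varphi(x,y)$. It is built from equality, adjacency, Boolean connectives and quantifiers over nodes, and it does not depend on $n$. By Codd's theorem [6], these are the relational algebra queries on the node and edge tables, with node identifiers compared only for equality. "At least five common neighbors" is count-free. The growing thresholds of [16] are not available as primitives. The *answer* at node $q$ is
$$\varphi(q)=\{v\ne q:\varphi(q,v)\text{ holds}\}.$$

**Model.** A *$(\rho,\Lambda)$-graph* on a set $V$ of $n$ nodes has independent edges with probabilities in $[\rho/\Lambda,\Lambda\rho]$, where $\Lambda$ is constant. Our blockmodel is the special case with a fixed number $K\ge2$ of equal clusters $C_1,\dots,C_K$, link probability $\alpha$ within clusters, and $\gamma<\alpha$ across them. We fix $q\in C_1$. "W.h.p." means with probability tending to one.

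The three tasks of [16] become the following.

**Problem 1** (Link Prediction). *Find $\varphi$ such that w.h.p. $\varphi(q)$ is nonempty and a uniformly chosen member of it lies in $C_1$.*

**Problem 2** (Local Cluster Detection). *Find $\varphi$ such that w.h.p. $\varphi(q)=C_1\setminus\{q\}$.*

**Problem 3** (Full Cluster Detection). *Find $\varphi$ such that w.h.p., for all $x\neq y$, $\varphi(x,y)$ holds exactly when $x$ and $y$ share a cluster.*

A solution to each problem also solves the preceding ones.

### 3.1 Intuition and Result Summary

**Why the exponent matters.** A pattern that attaches $k$ new nodes to given nodes by $e$ edges occurs about $n^{k-\theta e}$ times. Cluster memberships change only the constant factor. For irrational $\theta$ the exponent is never zero, so the constant has no effect on whether the pattern typically exists. For rational $\theta$, some patterns occur with probability bounded away from zero and one. At $\theta=1/2$, having a common neighbor is such a pattern.

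**From random bits to counting.** One such pattern is a noisy predictor. We use it instead as a source of random bits. Among the many tiny neighborhoods in the graph, some have bits that happen to spell out the tables of arithmetic. Two rounds of binary coding enlarge this arithmetic to polynomial range and give every node a name.

**Checking the construction.** A query cannot choose nodes at random, and it may encounter very atypical ones. It can, however, check the laws of arithmetic and the distinctness of names. Every choice that passes this check produces correct approximate counts.

## 4 Main Results

Write $\Gamma(T)$ for the set of nodes with a neighbor in $T$. Rational exponents are written $\theta=r/s$ in lowest terms. Let $[m]=\{0,\dots,m-1\}$ and $\mathcal A_m=([m],\le,\mathrm{BIT})$, where $\mathrm{BIT}(i,j)$ is the coefficient of $2^j$ in the binary expansion of $i$.

**Definition 4.1** (Naming). *A naming consists of a set $D\subseteq V$, a surjection $\nu:D\to[m]$, and an injection $(f_1,\dots,f_k):V\to[m]^k$. It is described by the relations $x\in D$, $\nu(x)\le\nu(y)$, $\mathrm{BIT}(\nu(x),\nu(y))$ and $f_i(v)=\nu(x)$.*

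**Definition 4.2** (Non-resonant density). *A density $\rho=n^{-\theta+o(1)}$, $0<\theta<1$, is non-resonant if $\theta$ is irrational, or if $\theta=r/s$ and $n^r\rho^s/\log n\to\infty$.*

Our first result holds with or without clusters. Its formulas take a bounded number of nodes as parameters.

**Theorem 4.1** (Rational exponents give namings). *For every rational $\theta\in(0,1)$ and every $\Lambda$, there is a finite list of first-order formulas with the following property. In any sequence of $(n^{-\theta},\Lambda)$-graphs, w.h.p. some choice of parameters makes these formulas describe a naming.*

*Proof Sketch.* Algorithm 1 extracts a set of size $\asymp n^{j^*/s}$ from a pool $U$ of unused nodes, without inspecting edges inside that set. Paths through such sets supply random bits. We obtain arithmetic on about $\log^{1/3}n$ nodes, then on about $\log^{4/3}n$ nodes, and then on a polynomial range. This names a constant fraction of the nodes, and the others are named through their neighbors. Complete proofs of all four theorems are in the supplementary material. $\square$

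---
**Algorithm 1** Extracting a set of level $j^*\in\{1,\dots,s\}$

1. $T\leftarrow\{z\}$ for an unused parameter $z$; $j\leftarrow0$
2. **while** $j\ne j^*$:
   - **if** $j\le r$ (expand): $T\leftarrow\Gamma(T)\cap U$; $U\leftarrow U\setminus T$; $j\leftarrow j+s-r$
   - **else** (filter): $T\leftarrow T\cap\Gamma(z)$ for an unused parameter $z$; $j\leftarrow j-r$
3. **return** $T$
---

Given a naming, a query can estimate path counts. For $\theta<1/2$, the counts we use are exactly the common neighbors scores.

**Theorem 4.2** (A count-free query solves Problem 3 at rational exponents). *Fix a rational $\theta\in(0,1)$ and constants $\Lambda,\beta$. There is a count-free query, depending only on these, that solves Problem 3 whenever $\rho=n^{-\theta}$ and $(\alpha-\gamma)/\alpha\ge(\log n)^{-\beta}$.*

*Proof Sketch.* The number of paths of length $\lfloor 1/(1-\theta)\rfloor+1$ between two nodes concentrates at one of two values. The query guesses a naming, verifies it, and estimates these numbers accurately enough to separate the two values. $\square$

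The next two results show that neither hypothesis can be dropped.

**Theorem 4.3** (Failure at non-resonant densities). *If $\rho$ is non-resonant, then for every count-free $\varphi$ there is $c>0$ such that w.h.p.*
$$|\varphi(q)\cap C_a|\ge c\,|\varphi(q)|\quad\text{for every }a.$$
*Moreover, w.h.p. $\varphi(q)$ or its complement has at most $n^{1-c}$ nodes.*

*Proof Sketch.* The value $\varphi(q,v)$ depends only on a bounded subgraph around $q$ and $v$. Every such subgraph that occurs does so comparably often with $v$ in each cluster. $\square$

**Theorem 4.4** (Failure at small separation). *Let $0<\gamma<\alpha\le1/2$. For every count-free $\varphi$ there is a constant $\beta$ such that its success probability in Problem 1 is at most*
$$1/K+O\big(\log(\alpha/\gamma)\,(\log n)^\beta\big).$$

*Proof Sketch.* The success probability changes slowly as the within-cluster probability rises from $\gamma$ to $\alpha$, because constant-depth circuits have small total influence. $\square$

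Since $\log(\alpha/\gamma)\le\Lambda^2(\alpha-\gamma)/\alpha$, the last three theorems give the classification.

**Corollary 4.5.** *Let $\rho=n^{-\theta}$ with $0<\theta<1$. Each of Problems 1, 2 and 3 has a count-free solution if and only if $\theta$ is rational and, for some $\beta$, $(\alpha-\gamma)/\alpha\ge(\log n)^{-\beta}$ for all large $n$.*

## 5 Examples

Our results concern what queries can express. The query of Theorem 4.2 is far too large to be practical, so we give examples in place of experiments.

In [16], a graph is *semi-dense* if $n\rho^2/\log n\to\infty$. It is *semi-sparse* if $n\rho^2\to0$ and $n^{2/3}\rho/\log n\to\infty$. At exponent $1/2$, the semi-dense condition is exactly the non-resonance condition. Thus the condition that makes common neighbor counts concentrate also makes counting indispensable there.

Table 1: Densities in increasing order, with $\alpha/\gamma>1$ constant.

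| $\rho$ | Regime in [16] | Count-free solution |
|---|---|---|
| $n^{-2/3}$ | neither | yes |
| $n^{-2/3}\log^2 n$ | semi-sparse | no |
| $n^{-3/5}$ | semi-sparse | yes |
| $n^{-1/2}$ | neither | yes |
| $n^{-1/2}\log n$ | semi-dense | no |
| $n^{-1/3}$ | semi-dense | yes |
| $n^{-1/\sqrt{10}}$ | semi-dense | no |

## 6 Conclusions

At power-law densities, counting can be removed from link prediction and clustering exactly when the exponent is rational and the separation is at least inverse polylogarithmic. Our theorems leave open the densities $n^{-r/s+o(1)}$ for which $n^r\rho^s$ tends to zero, or tends to infinity while remaining $O(\log n)$. It would also be useful to know the shortest query that achieves a given precision.

# Supplementary Material

Throughout, $n$ is large and $c$ is a positive constant that may change between occurrences. *Definable* means given by a first-order formula, independent of $n$, with node parameters. We use two known facts.

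**Fact A** [8, 17]. *Addition and multiplication are first-order definable in $\mathcal A_m$. For fixed $k$, so is $\mathcal A_{m^k}$, on $k$-tuples read in base $m$. The formulas do not depend on $m$.*

**Fact B** [2, 7]. *For every $a$, there is a first-order formula that, in $(\mathcal A_m,Z)$ for any large $m$ and any $Z\subseteq[m]$, defines an integer $\hat z$ (as a pair of digits) with*
$$|Z|\le\hat z\le(1+(\log m)^{-a})|Z|.$$

This form of Fact B follows from [7, Theorem 4.2], restated in [10, Proposition 2.6], and the equivalence of constant parallel time with first-order logic over $\mathcal A_m$ [8]. The estimate is exact when $|Z|<(\log m)^a$.

## Proof of Theorem 4.1

Put $g=n^{1/s}$, so that $n=g^s$ and $\rho=g^{-r}$. All constants in this proof depend only on $\theta$ and $\Lambda$. We expose edges in stages, conditioning each time on the success of the earlier stages.

**Lemma 1** (Reservoirs). *Given a fixed list of levels $j_i\in\{1,\dots,s\}$, w.h.p. we obtain disjoint definable sets of sizes $\asymp g^{j_i}$ without exposing any pair inside their union.*

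*Proof.* Set aside a bounded stock of parameters, and let $U$ consist of the other nodes. Run Algorithm 1 once for each level, always with the current pool. Each step subtracts $r$ from $j$ modulo $s$ and leaves $j\in\{1,\dots,s\}$. Since $r$ and $s$ are coprime, the target is reached within $s$ steps.

An expansion exposes the pairs between the old $T$ and $U$, after which the old $T$ is discarded. A filter exposes the pairs between $T$ and an unused parameter. Hence no pair is exposed twice, and every exposed pair has an endpoint outside all the returned sets.

We check inductively that $|T|\asymp g^j$ and $|U|\asymp n$. In an expansion, $|T|\rho=O(1)$. So the nodes of $U$ join the new set independently, with probabilities that are $\asymp g^{j-r}$ and at most $1-c$. In a filter, the nodes of $T$ survive independently with probabilities $\asymp g^{-r}$. The expected sizes have the claimed orders and are at least $cg$, so Chernoff bounds finish the induction. $\square$

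Call these sets *reservoirs*. We take two reservoirs $W,W'$ of level $r$, one reservoir $Y$ of level $s$, and seven *probes*. A probe is a list $L_1,\dots,L_r$ of reservoirs of level $r+1$.

A *star* is a set $\Gamma(w)\cap W'$ with $w\in W$. It is definable using $w$ as a parameter.

**Lemma 2** (Stars). *For any given $h=h(n)$ with $1\le h\le\lceil\log^{2/3}n\rceil$, w.h.p. there are at least $n^{\theta/2}$ disjoint stars of size $h$.*

*Proof.* Expose the stars one at a time. Keep a star if it has size $h$ and avoids those already kept. Until $n^{\theta/2}$ have been kept, at least half of $W'$ is free. Each trial then succeeds with conditional probability at least
$$\binom{\lfloor|W'|/2\rfloor}{h}(\rho/\Lambda)^h(1-\Lambda\rho)^{|W'|}\ge c\,(c/h)^h=n^{-o(1)}.$$
There are $\asymp n^\theta$ trials, so a Chernoff bound applies. $\square$

For a probe and a node $v$ outside it, define
$$T_0(v)=\{v\},\qquad T_j(v)=\Gamma(T_{j-1}(v))\cap L_j,\qquad T(v)=T_r(v).$$
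Let $b(v,x)$ be the indicator that $x$ has a neighbor in $T(v)$. This relation is definable.

Each probe is used once, with a *row set* $R$ and a *column set* $Q$. These are disjoint subsets of the other reservoirs, determined by earlier stages. When the probe is used, no pair joining it to a reservoir has been exposed.

**Lemma 3** (Random bits). *Expose the pairs between $R$ and $L_1$, and those between consecutive layers. W.h.p., for all $F\subseteq R$ with $|F|\le\log n$ and all $v\in F$,*
$$|T(v)|=O(1/\rho),\qquad \Big|T(v)\setminus\bigcup_{u\in F\setminus\{v\}}T(u)\Big|\ge c/\rho.\tag{1}$$
*Given such an outcome, the columns $b(\cdot,x)$, $x\in Q$, are independent. Each takes any prescribed pattern on any such $F$ with probability at least $\delta^{|F|}$, for a constant $\delta\in(0,1/2]$.*

*Proof.* Fix $F$. Call a node of $T_j(v)$ *private* if it lies in no $T_j(u)$ with $u\in F\setminus\{v\}$. We show by induction on $j$ that each $T_j(v)$ has $O(g^j)$ nodes, of which at least $cg^j$ are private. This is clear for $j=0$.

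Since $|L_j|\rho\asymp g$, the conditional mean of $|T_j(v)|$ is $O(g^j)$. A node of $L_j$ is private for $v$ if two independent events occur:

- It has a neighbor among the private nodes of $T_{j-1}(v)$. This has probability at least $cg^{j-1}\rho$, because $g^{j-1}\rho\le1/g$.
- It has no neighbor in the other sets $T_{j-1}(u)$. This has probability $1-O(\log n/g)$.

Different nodes of $L_j$ are independent. So the induction step fails with probability $O(e^{-cg}\log n)$, which permits a union bound over all $F$. This proves (1).

Different columns depend on disjoint sets of unexposed pairs. A prescribed pattern occurs if $x$ has a neighbor in the private part of each $T(v)$ with prescribed bit 1, and no neighbor in the union of the $T(v)$ with prescribed bit 0. These sets are disjoint. By (1), the probability loses at most a constant factor for each element of $F$. $\square$

We now construct the naming. Write $b_i$ for the relation of probe $i$, and put $h=\lceil\log^{1/3}n\rceil$ and $H=\lceil\log^{2/3}n\rceil$.

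**Step 1: arithmetic on $h$ nodes.** Take the disjoint stars of size $h$ from Lemma 2, and enumerate each arbitrarily. Call one of them $I=\{u_0,\dots,u_{h-1}\}$. Use probes 1 and 2 with row set $I$ and with the other stars as columns. Another star $J=\{x_0,\dots,x_{h-1}\}$ satisfies
$$b_1(u_i,x_j)=\mathbf 1\{i\le j\},\qquad b_2(u_i,x_j)=\mathrm{BIT}(i,j)\qquad\text{for all }i,j$$
with probability at least $\delta^{2h^2}=n^{-o(1)}$, independently of the remaining stars. So w.h.p. some $J$ succeeds.

Then $i\le i'$ holds exactly when $b_1(u_i,x)\ge b_1(u_{i'},x)$ for all $x\in J$. Also, $u_j$ is the last $u\in I$ with $b_1(u,x_j)=1$. Thus the order on $I$ and the bijection $x_j\mapsto u_j$ are definable. Using $b_2$, we obtain a definable copy of $\mathcal A_h$ on $I$.

**Step 2: exponentiation.** Suppose a row set $\{u_0,\dots,u_{t-1}\}$ carries a definable copy of $\mathcal A_t$, and $\delta^t\ge n^{-1/2}$. In particular $t\le\log n$. Use a new probe with column set $Y$, and put
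$$\nu(y)=\sum_{i<t}b(u_i,y)2^i.$$
By Lemma 3, $\nu$ maps $Y$ onto $[2^t]$ except with probability at most $2^te^{-c\sqrt n}$.

The relation $\nu(y)\le\nu(y')$ is definable by comparing bits. The relation $\nu(y')=i$, between $y'$ and $u_i$, says that $b(u_j,y')=\mathrm{BIT}(i,j)$ for all $j<t$. Finally, $\mathrm{BIT}(\nu(y),\nu(y'))=1$ says that some $i<t$ has $\nu(y')=i$ and $b(u_i,y)=1$. So $\mathcal A_{2^t}$ is definable, with its elements represented by nodes of $Y$.

Apply this with row set $I$ and probe 3 to obtain $\mathcal A_{2^h}$.

**Step 3: arithmetic on more than $\log n$ nodes.** Take disjoint stars $S,S'$ of size $H$ as the rows and columns of probe 4. Let
$$X=\Gamma(S')\cap\bigcup_{v\in S}T(v).$$
By (1), the union has size $\asymp H/\rho$. Its members lie in $\Gamma(S')$ independently, with probabilities $\asymp H\rho$. Hence w.h.p.
$$|X|\asymp H^2\asymp h^4\asymp\log^{4/3}n.$$

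Use probe 5 with rows $X$ and columns $I$. Two given rows differ in each column with probability at least $\delta^2$, independently across columns. So all rows are distinct except with probability at most $|X|^2(1-\delta^2)^h=o(1)$.

Map $x\in X$ to $\nu(y)$, where $y\in Y$ satisfies $b_5(x,u)=b_3(u,y)$ for all $u\in I$. This is a definable injection $X\to[2^h]$. Since $|X|=O(h^4)$, Fact B with $a=5$ counts subsets of its image exactly. In particular it defines the rank of each element. Identifying each element with its rank gives a definable copy of $\mathcal A_{|X|}$ on $X$.

**Step 4: names for $Y$.** Let $t=\lfloor\log n/(2\log(1/\delta))\rfloor$ and $m=2^t$. The first $t$ elements of $X$ are definable with one more parameter. Apply Step 2 to them with probe 6. This gives $\mathcal A_m$ through a new surjection $\nu:Y\to[m]$, and we set $D=Y$.

Choose a constant $k$ with $(1-\delta^2)^{kt}\le n^{-3}$. For large $n$ we have $kt\le|X|$. Use probe 7 with rows $Y$ and the first $kt$ elements of $X$ as columns. A union bound shows that w.h.p. all rows are distinct. Using addition on $X$, cut each row into $k$ blocks of $t$ bits, and match each block to a value of $\nu$ as in Step 3. This defines an injection $Y\to[m]^k$.

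**Step 5: names for all nodes.** Let $A$ be the adjacency matrix, $d=n\rho$, and $\eta=\min(\theta,1-\theta)/2$. By the Chernoff and matrix Bernstein [21] inequalities, the whole graph w.h.p. satisfies
$$\max_v|\deg v-E\deg v|=o(d),\qquad \max_{u\ne v}|\Gamma(u)\cap\Gamma(v)|\le dn^{-\eta},\qquad \|A-EA\|^2=O(d\log n).$$
Here the expectations are unconditional. We intersect this event with the success of Steps 1–4. The rest of the argument is deterministic.

Suppose a definable set $Z\supseteq Y$ has been named. Since $|Y|\asymp n$, there is a constant $\kappa>0$ with $((EA)\mathbf 1_Z)_v\ge3\kappa d$ for every $v$.

Fix an integer $k'>1/\eta$, and suppose $|\Gamma(v)\cap Z|\ge\kappa d$. A uniformly random $k'$-tuple from $\Gamma(v)\cap Z$ lies in $\Gamma(u)$, for a given $u\ne v$, with probability at most $(n^{-\eta}/\kappa)^{k'}<1/n$. So some $k'$-tuple from $Z$ has $v$ as its only common neighbor.

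Name each $v\notin Z$ that has such a tuple by concatenating the names in its lexicographically first such tuple. Pad the old names with zeros, and add one coordinate to distinguish old names from new ones. This definably and injectively names a set $Z'\supseteq Z$.

For every $v$,
$$|\Gamma(v)\cap Z|=((EA)\mathbf 1_Z)_v+(\deg v-E\deg v)-((A-EA)\mathbf 1_{V\setminus Z})_v.$$
Hence $v\notin Z'$ forces $((A-EA)\mathbf 1_{V\setminus Z})_v\ge\kappa d$. Therefore
$$|V\setminus Z'|\le\frac{\|A-EA\|^2\,|V\setminus Z|}{(\kappa d)^2}=O\Big(\frac{\log n}{d}\Big)|V\setminus Z|.$$
After $\lfloor1/(1-\theta)\rfloor+1$ rounds no unnamed node remains. The names have bounded length, and all formulas depend only on $\theta$ and $\Lambda$. $\square$

## Proof of Theorem 4.2

**Path counts.** Let $\ell=\lfloor1/(1-\theta)\rfloor+1$. For $x\neq y$, let $M(x,y)$ count the self-avoiding paths with $\ell$ edges from $x$ to $y$. Put
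$$\bar p=\frac{\alpha+(K-1)\gamma}{K},\qquad\lambda=\frac{\alpha-\gamma}{K\bar p}\ge\frac{(\log n)^{-\beta}}{K},\qquad\mu=n^{\ell-1}\bar p^{\,\ell}\ge n^c.$$
Let $\sigma_{xy}$ equal $K-1$ if $x,y$ share a cluster, and $-1$ otherwise. The matrices $\Pi_0=(1/n)_{xy}$ and $\Pi_1=(\sigma_{xy}/n)_{xy}$ are projections with $\Pi_0\Pi_1=0$. The matrix of link probabilities, with $\alpha$ on the diagonal, is $n\bar p(\Pi_0+\lambda\Pi_1)$. Its $\ell$-th power has entries $\mu(1+\lambda^\ell\sigma_{xy})$. Walks with a repeated node contribute $O(\mu/n)$, so
$$EM(x,y)=\mu\big(1+\lambda^\ell\sigma_{xy}+O(1/n)\big).$$

We use the Kim–Vu inequality [12]. Let $M$ be a multilinear polynomial of fixed degree $\ell$, with nonnegative coefficients, in $N$ independent Bernoulli variables. Let $E'$ be the largest expectation of a partial derivative of positive order. Then for $u>1$, except with probability $O(N^{\ell-1}e^{-u})$,
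$$|M-EM|=O\Big(u^\ell\sqrt{E'\max(EM,E')}\Big).$$

Any $j<\ell$ edges of an $x$–$y$ path cover at least $j$ interior nodes. So a derivative of order $1\le j<\ell$ has expectation $O(n^{\ell-1-j}\rho^{\ell-j})=O(\mu/(n\rho)^j)$. A derivative of order $\ell$ is at most 1. Thus $E'\le\mu n^{-c}$. Taking $u=\log^2n$, w.h.p.
$$M(x,y)=\mu\big(1+\lambda^\ell\sigma_{xy}+O(n^{-c})\big)\quad\text{for all }x\ne y.\tag{2}$$

**Verifying a naming.** Let $\mathrm{Valid}(\bar z)$ say that the formulas of Theorem 4.1, with parameters $\bar z$, satisfy the following first-order conditions.

- The proposed order is a total preorder on a nonempty set $D$, and the other relations respect its equivalence classes.
- The least class has all bits zero. Passing to the next class flips a bit exactly when all lower bits are one.
- Each $f_i$ assigns exactly one class to each node, and distinct nodes receive distinct tuples.

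By induction along the finite order, the second condition forces the proposed bit relation to be BIT. Thus $\mathrm{Valid}(\bar z)$ holds exactly when the formulas describe a naming.

**The query.** Consider any naming $V\to[m]^k$. The interior nodes of the paths counted by $M(x,y)$ encode these paths as a definable subset of $[m^{k(\ell-1)}]$. Injectivity gives $m^{k(\ell-1)}\ge n$. Fix $a>\beta\ell$. By Facts A and B, we can define an estimate with
$$M(x,y)\le\widehat M_{\bar z}(x,y)\le(1+(\log n)^{-a})M(x,y).$$
Let $\varphi(x,y)$ be
$$\exists\bar z\ \Big[\mathrm{Valid}(\bar z)\ \wedge\ 2\widehat M_{\bar z}(x,y)>\max_{u\ne v}\widehat M_{\bar z}(u,v)+\min_{u\ne v}\widehat M_{\bar z}(u,v)\Big].$$
By Fact A, this is a first-order formula in adjacency and equality.

By Theorem 4.1, w.h.p. a valid $\bar z$ exists. On the event (2), every valid $\bar z$ satisfies
$$\widehat M_{\bar z}(x,y)=\mu\big(1+\lambda^\ell\sigma_{xy}+o(\lambda^\ell)\big)$$
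uniformly in $x\ne y$. So for every valid $\bar z$, the inequality in $\varphi$ holds exactly when $x$ and $y$ share a cluster. $\square$

## Proof of Theorem 4.3

We use the safe and rigid extensions of [19, 20]. For node sets $X\subseteq Y$ in a graph, let $k=|Y\setminus X|$, and let $e$ count the edges inside $Y$ that touch $Y\setminus X$. Put $w(Y/X)=k-\theta e$. Non-resonance gives
$$w(Y/X)\ge0,\ k\ge1\quad\Longrightarrow\quad n^k\rho^e/\log n\to\infty,\tag{3}$$
because $w=0$ requires $(k,e)$ to be a multiple of $(r,s)$. For bounded $k$, negative values of $w$ are at most $-c$.

Call $Y$ *safe* over $X$ if $w(Z/X)\ge0$ for all $X\subseteq Z\subseteq Y$. Call $Y\ne X$ *rigid* over $X$ if $w(Y/Z)<0$ for all $X\subseteq Z\subsetneq Y$. An extension that is not safe contains a rigid one, namely a minimal $Z$ with $w(Z/X)<0$.

A set is *$t$-closed* if it has no rigid extension by at most $t$ nodes. If $Y$ is rigid over $X$, and $Z\supseteq X$ does not contain $Y$, then $Y\cup Z$ is rigid over $Z$. Hence $X$ has a smallest $t$-closed superset $\mathrm{cl}_t(X)$, reached by repeatedly adding rigid extensions of at most $t$ nodes. It is unchanged when computed in an induced subgraph that contains it.

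Two first-moment bounds will be used.

- A fixed set of bounded size is $t$-closed with probability $1-O(n^{-c})$, whatever the edges inside it.
- W.h.p. all sets of a fixed size $a$ have $t$-closures of bounded size. Indeed, $J$ rigid steps produce a graph of at most $a+Jt$ nodes with expected number of copies at most $n^{a-cJ+o(1)}$. This tends to zero for a large constant $J$.

**Counting safe extensions.** Fix a finite graph $Y$ that is safe over $X$, with $k\ge1$ new nodes and $e$ new edges. Place $X$ in $V$, and let $U$ be a fixed set of $\asymp n$ other nodes. A *copy* in $U$ is an injection of $Y\setminus X$ into $U$ under which all $e$ new edges are present. The number $N$ of copies has mean $\asymp n^k\rho^e$.

Let $\Delta$ be the expected number of ordered pairs of copies, possibly equal, that share a new edge. Such a pair shares $k'\ge1$ new nodes and at most $e'$ new edges, where $(k',e')$ are the counts of some intermediate set over $X$. Pairs of this kind contribute $O((EN)^2/(n^{k'}\rho^{e'}))$. By (3), $\Delta=o((EN)^2/\log n)$. Chebyshev's inequality and Janson's inequality $\Pr(N=0)\le\exp(-(EN)^2/\Delta)$ [9] give
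$$N\asymp n^k\rho^e\ \text{ w.h.p.},\qquad\Pr(N=0)\le n^{-\omega(1)}.\tag{4}$$

Call a copy *$t$-generic* if both of the following hold.

1. Inside its image, which includes $X$, no additional edge touches a new node.
2. If a set $Z$ of at most $t$ further nodes extends the image rigidly, then no edge joins $Z$ to a new node of the copy.

If $X$ is $t$-closed, so is the image of a $t$-generic copy. Otherwise, a set $Z$ as in condition 2 would extend $X$ itself rigidly.

**Lemma 4.** *For a fixed safe pair and fixed $t$, w.h.p. every placement of $X$ has a $t$-generic copy of $Y$.*

*Proof.* Fix the placement, and split the other nodes into $L$ nearly equal parts, with $L$ a large constant. By (4), each part contains a copy except with probability $n^{-\omega(1)}$. Select the first copy in each part under a fixed order. Let $N_1,\dots,N_L$ be their sets of new nodes.

Condition on this selection. It requires the selected edges to be present and imposes a decreasing event on the others. By Harris's inequality [9], any $e$ other edges are all present with conditional probability at most $(\Lambda\rho)^e$.

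Suppose no selected copy is generic. Each then has a witness: an additional edge violating condition 1, or a set $Z_i$ violating condition 2 together with the edges of its rigid extension. Start with the union of the selected copies. Repeatedly choose an unused index $i$ such that $N_i$ avoids all witnesses added so far, and add its witness. Each step rules out at most $t+1$ indices, so we can make $J=\lfloor L/(t+1)\rfloor$ steps.

If a step adds $k\ge1$ nodes, rigidity shows that it adds $e$ edges with $k-\theta e\le-c$. If it adds no node, it still adds an edge. Indeed, the witness has an unselected edge touching $N_i$, and no earlier witness touches $N_i$. The total numbers of added nodes and edges therefore satisfy $k-\theta e\le-cJ$.

There are boundedly many shapes for the resulting graph. So the conditional probability of this event is at most $n^{-cJ+o(1)}$. Choose $L$ with $cJ>|X|+1$, and take a union bound over placements. $\square$

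Call two tuples *$t$-alike* if an isomorphism between their $t$-closures maps one to the other. Tuples that are $u$-alike are also $t$-alike for $t\le u$.

**Lemma 5.** *For every formula there is a $t$ such that w.h.p. it takes the same value on any two $t$-alike tuples.*

*Proof.* We use induction on the formula. Atomic formulas and Boolean connectives are immediate. Consider $\exists y\,\psi(\bar x,y)$, and let $t$ work for $\psi$. Choose a constant $u\ge t$ that w.h.p. bounds all the sizes $|\mathrm{cl}_t(\bar x,y)|$.

Suppose $\bar x,\bar x'$ are $u$-alike and $\psi(\bar x,y)$ holds. Put $X=\mathrm{cl}_u(\bar x)$ and $Y=X\cup\mathrm{cl}_t(\bar x,y)$. Since $X$ is $u$-closed, $Y$ is safe over $X$. There are boundedly many isomorphism types for this pair.

By Lemma 4, the isomorphism $X\to\mathrm{cl}_u(\bar x')$ extends to an isomorphism from $Y$ onto the image $Y'$ of a $t$-generic copy. (This is trivial if $Y=X$.) Let $y'$ be the image of $y$. The set $Y'$ is $t$-closed, so it contains $\mathrm{cl}_t(\bar x',y')$. Computing closures inside $Y$ and $Y'$ shows that $(\bar x,y)$ and $(\bar x',y')$ are $t$-alike. Hence $\psi(\bar x',y')$ holds. $\square$

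Now let $t$ work for $\varphi$. For a fixed $v\ne q$, the set $\{q,v\}$ is nonadjacent and $t$-closed with probability $1-O(n^{-c})$. All such $v$ receive the same value of $\varphi(q,v)$. Markov's inequality gives the second assertion of the theorem.

For the first assertion, let $u\ge t$ bound the $t$-closures of pairs. W.h.p. $\{q\}$ is $u$-closed, so every $\mathrm{cl}_t(q,v)$ is safe over $\{q\}$. Classify the nodes $v\ne q$ by the isomorphism type $(Y,q,y)$ of $(\mathrm{cl}_t(q,v),q,v)$. Each type has at most $u$ nodes, is safe over $q$, and is reached from $\{q,y\}$ by rigid steps of at most $t$ nodes. There are boundedly many such types. By Lemma 5, $\varphi(q)$ is a union of classes.

Fix such a type, with $k$ nodes besides $q$ and $e$ edges. By (4), w.h.p. it has $O(n^k\rho^e)$ copies over $q$, so its class has $O(n^k\rho^e)$ members. Also by (4), it has at least $cn^k\rho^e$ copies with all new nodes in any given cluster $C_a$.

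Given that a copy is present, it fails to be $t$-generic with probability $O(n^{-c})$. So w.h.p. only $o(n^k\rho^e)$ copies are not generic. A generic copy sending $y$ to $v$ has a $t$-closed image, which therefore equals $\mathrm{cl}_t(q,v)$. Thus $v$ belongs to the class, and at most $|Y|!$ generic copies yield this $v$.

The class therefore has at least $cn^k\rho^e$ members in each cluster. Summing over the classes in $\varphi(q)$ completes the proof. $\square$

## Proof of Theorem 4.4

Fix an ordering of $V$. Let $f$ indicate that $\varphi(q)$ is nonempty and its first member lies in $C_1$. The success probability in Problem 1 is the average of $Ef$ over all orderings.

Replacing quantifiers by AND and OR gates gives a circuit for $f$ in the edge indicators, of polynomial size and constant depth. Boppana's theorem [5] says that a circuit of size $S$ and depth $D$ has, on uniform inputs, an expected number $O(\log S)^{D-1}$ of pivotal variables. So $f$ and all its restrictions have $O((\log n)^\beta)$ expected pivotal variables on uniform inputs, with $\beta$ depending only on $\varphi$.

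Sample edges with probabilities $p_e\le1/2$ as follows. Mark each pair independently with probability $2p_e$. Delete the unmarked pairs, and decide the marked pairs by fair coins. Whether $e$ is pivotal does not depend on its own mark. Applying the preceding bound conditionally on the marks gives
$$2\sum_e p_e\Big|\frac{\partial Ef}{\partial p_e}\Big|\le\sum_e2p_e\Pr(e\text{ is pivotal})=O((\log n)^\beta).$$

Let $F(p)$ be the success probability when the within-cluster probability is $p$ and the across-cluster probability is $\gamma$. Averaging over orderings gives $|pF'(p)|=O((\log n)^\beta)$ on $[\gamma,\alpha]$.

At $p=\gamma$, the law of the graph is invariant under permutations fixing $q$. A random member of a nonempty answer is then uniform on $V\setminus\{q\}$, so
$$F(\gamma)\le\frac{n/K-1}{n-1}\le\frac1K.$$
Integrating $F'$ from $\gamma$ to $\alpha$ proves the theorem. $\square$
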